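# Order-Optimal Unit-Access Coded Caching Needs Superpolynomial Subpacketization at Polynomially Small Cache Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how finely files must be split for coded caching to reach an order-optimal load. Gholami, Wan, Sun, Ji and Caire introduced coded caching with private demands and caches, and linked it to two-server private information retrieval (PIR) with independent queries. Their PIR scheme for $N$ files uses $\exp(\Theta(\sqrt N\log N))$ packets per file, and they left open how far this can be reduced.

We prove a superpolynomial lower bound for *unit-access* schemes, in which each user reads at most one file's worth of broadcast packets. This class contains all placement delivery arrays (PDAs), and it allows nonlinear coding across files in both phases. Let the cache size be $M=N^{\alpha}$ for a fixed $0<\alpha<1$. Then every unit-access scheme with load $O(N/M)$, which is the optimal order, needs $N^{\Omega(\log N)}$ packets per file. This holds with private demands and caches as soon as there are two users, for the PIR problem, and for ordinary coded caching with at least $N$ users.

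A geometric construction attains load $O(N/M)$ with $N^{O(\log^2N\log\log N)}$ packets for up to $N$ users. Quasi-polynomial subpacketization is therefore both necessary and sufficient in this class. We also determine the exact subpacketization exponent of PDAs with bounded aggregate memory and coding gain. Our bounds on subpacketization do not cover unrestricted decoders or constant cache ratios.

## I. Introduction

In the shared-link caching problem of Maddah-Ali and Niesen (MAN) [2], a server with $N$ files broadcasts to $K$ users, each of which has stored $M$ files' worth of data in advance. The MAN scheme serves all demands with a load of at most $N/M$ files, however large $K$ is. This is within a constant factor of the optimum when $K\ge N/M$ and $1\le M\le N/2$ [2], [3]. The scheme splits each file into $\binom{K}{KM/N}$ packets. This number is called the subpacketization, and it is the main obstacle to using the scheme.

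Most attempts to reduce it work with placement delivery arrays (PDAs) [4], in which each missing packet is recovered from a single multicast message. Examples include constructions from hypergraphs [5] and Ruzsa–Szemerédi graphs [6], and recent designs with linear subpacketization [7], [8]. A basic question is whether polynomial subpacketization suffices once a constant-factor loss in load is accepted. We show that for polynomially small cache ratios it does not, for PDAs and for a much larger class of schemes.

### A. Coded caching with private demands and caches

Demand privacy [9] requires that no user learns what the others request. It can be obtained by serving $NK$ virtual users [9], [10]. It can also be obtained by caching private keys [11], with the same subpacketization as the MAN scheme.

Gholami *et al.* [1] added the requirement that the broadcast hides the users' cache configurations. They showed that the virtual users scheme meets it. They also built such schemes from two-server PIR schemes with uniform demand and independent queries (UDIQ). From the MAN scheme they obtained a UDIQ PIR scheme with download $O(\sqrt N)$ and subpacketization $\exp(\Theta(\sqrt N\log N))$, and they proposed the reduction of this subpacketization as a problem for future work.

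Their view of the cache and the broadcast as answers to two independent queries is the starting point of our converse.

### B. Brief review of lower bounds on subpacketization

Among PDAs that achieve exactly the MAN load, the MAN subpacketization is minimal [4], [12]. This says nothing once the load may be larger by a constant factor.

Shangguan, Zhang and Ge [5] showed that a PDA with constant cache ratio and constant load cannot have subpacketization linear in $K$.

The closest result to ours is due to Shanmugam *et al.* [13]. They proved that clique-covering delivery needs subpacketization exponential in the coding gain, for a class of random placements. Their argument uses the randomness of the placement, and its conclusion fails for designed placements [6].

To our knowledge, no superpolynomial lower bound was known for general PDAs that are only required to be order optimal.

### C. Contributions

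We say that a scheme has *unit access* if each user reads at most as many broadcast packets as there are packets in a file. Let $F$ be the subpacketization. Fix $0<\alpha<1$, let $M=N^\alpha$, and let $N$ be large.

- **A superpolynomial converse.** A unit-access scheme with load at most $cN/M$, where $1\le c\le N^{\alpha/2}$, satisfies
$$\log_N F\ \ge\ \frac{(1-\alpha)^2\log N}{8(20+\log c)}-3 .$$
This holds for private demands and caches with any $K\ge2$, for UDIQ PIR, and for non-private caching with $K\ge N$. Thus order optimality forces $F=N^{\Omega(\log N)}$, and polynomial subpacketization forces a polynomial loss in load. No linearity is assumed.

- **A quasi-polynomial construction.** Put $L=\log N/\log c$. For $c$ above an absolute constant and $K\le N$, load $cN/M$ is achievable with unit access and $\log_NF=O(L^2\log 2L)$. The converse gives $\log_NF\ge\Omega(L)-3$.

- **A separation between the two privacy notions.** With two users, demand privacy alone is achievable with load $2$ and no file splitting. With cache privacy added, the optimal load is $\Theta(N/M)$, and a unit-access scheme needs superpolynomially many packets to reach it.

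- **An exact exponent for PDAs.** Fix an integer $j\ge1$ and a constant bound $\tau\ge j$ on $KM/N$. The least subpacketization of a PDA with load at most $K/\gamma$ is $\Theta(K^j)$, for every fixed $\gamma\in(j,j+1]$.

### D. Paper organization

Section II gives the model and reduces the three problems to a common one. Section III states the results, and Section IV concludes. The three theorems are proved in the appendices.

### E. Notation convention

We write $[n]=\{1,\dots,n\}$, $W_{\mathcal I}=(W_n:n\in\mathcal I)$ and $(t)_i=t(t-1)\cdots(t-i+1)$. The logarithm $\log$ is binary and $\ln$ is natural. Entropies of functions of the library are measured in packets.

## II. System Model

### A. Problem formulation

A packet is an element of a finite alphabet $\mathbb A$, of arbitrary size at least $2$. The files $W_1,\dots,W_N$ are independent and uniform on $\mathbb A^F$. We use the model of [1], with packets made explicit.

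*Placement phase.* The server draws finite-valued metadata $\mathscr M_1,\dots,\mathscr M_K$, which may be correlated. User $k$ learns $\mathscr M_k$ and stores an arbitrary function $Z_k$ of $(W_{[N]},\mathscr M_k)$, subject to $H(Z_k\mid\mathscr M_k)\le MF$.

*Delivery phase.* The demands $d_1,\dots,d_K$ are independent and uniform on $[N]$. The library, the metadata and the demand vector $\mathbf d$ are mutually independent. The broadcast $X$ consists of a header $\Theta$ followed by $S_\Theta$ packets. The header is a function of $(\mathbf d,\mathscr M_{[K]})$, and each packet is an arbitrary function of $(\Theta,W_{[N]})$. As in [1], the header describes the composition of the broadcast and is not charged. The load is at most $R$ if $\mathbb E S_\Theta\le RF$.

*Decoding.* User $k$ recovers $W_{d_k}$ without error from $(X,Z_k,\mathscr M_k,d_k)$.

*Privacy.* For every $k\in[K]$,
$$I(\mathbf d;X\mid d_k,\mathscr M_k,Z_k)=0,\qquad I(\mathscr M_{[K]};X\mid d_k,\mathscr M_k,Z_k)=0. \tag{1}$$

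In the *non-private problem* there is no metadata and (1) is dropped. The header is $\mathbf d$, and we require $S_{\mathbf d}\le RF$ for every $\mathbf d$.

**Definition 1 (Unit access).** A scheme has unit access if each user $k$ can decode from $(\Theta,Z_k,\mathscr M_k,d_k)$ and at most $F$ broadcast packets, whose positions are determined by $(\Theta,\mathscr M_k,d_k)$.

**Remark 1.** A scheme has unit access whenever each missing packet is decoded from the cache and one broadcast packet. This covers all clique-covering deliveries, including the MAN scheme and the virtual users scheme built on it. Definition 1 also permits joint decoding of the selected packets. It need not hold after redundant multicast messages are removed, since a user may then have to combine many others to rebuild a removed one.

### B. Review of placement delivery arrays

A PDA [4] is an $F\times K$ array of stars and integers from $[S]$, with $\mu F$ stars in each column. Two equal integers must lie in distinct rows and distinct columns, and the other two corners of the rectangle they span must be stars.

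User $k$ stores packet $f$ of every file when entry $(f,k)$ is a star. For each integer, the server sends the sum of the requested packets that it marks. For any $N$, this is a unit-access scheme with $M/N=\mu$ and load $R=S/F$.

### C. Two-server PIR with independent queries

The following definition covers all the problems that we consider.

**Definition 2 (Retrieval system).** An $(N,D,M,R)$ retrieval system consists of finite-valued random variables $(Q_1,Q_2,d)$, independent of the library, and of functions $Z_q$ and $X_x\in\mathbb A^{S_x}$ of the library, such that:

1. $Q_1$ and $Q_2$ are independent;
2. $d$ is uniform on $[N]$ and independent of $Q_1$;
3. $\Pr(d=n\mid Q_2=x)\le1/D$ for all $n$ and $x$;
4. $\sum_q\Pr(Q_1=q)H(Z_q)\le MF$ and $\mathbb E S_{Q_2}\le RF$;
5. $W_n$ is a function of $(Z_q,X_x)$ for each $(q,x,n)$ in the support of $(Q_1,Q_2,d)$.

The system has unit access if in item 5 one can replace $X_x$ by its packets in a set $\mathcal A(q,x,n)\subseteq[S_x]$ of size at most $F$.

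A UDIQ PIR scheme with download costs $(M,R)$ is the case $D=N$. Here we read the UDIQ condition as independence of the queries under a uniform demand, which is how it is verified for the schemes of [1]. The PIR scheme that [1] derives from the MAN scheme has unit access.

**Lemma 1.** A scheme with private demands and caches, $K\ge2$, memory $M$ and load $R$ yields an $(N,N,2M,2R)$ retrieval system. A non-private scheme yields an $(N,\min\{K,N\},M,R)$ retrieval system. Both reductions preserve $F$ and unit access.

*Proof.* In the private problem, apply (1) with $k=2$. The library is independent of $(\mathscr M_{[K]},\mathbf d,\Theta)$, so $Z_2$ can be removed from the conditioning. This gives
$$I(d_1;\Theta\mid d_2,\mathscr M_2)=I(\mathscr M_1;\Theta\mid d_2,\mathscr M_2)=0 .$$
For a value $o$ of $(d_2,\mathscr M_2)$, let $M_o$ be the conditional memory of user 1 and $R_o$ the conditional load. Some $o$ satisfies $M_o/M+R_o/R\le2$. Condition on it and take $(Q_1,Q_2,d)=(\mathscr M_1,\Theta,d_1)$.

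In the non-private problem, let $Q_1$ and $Q_2$ be independent and uniform on $[\min\{K,N\}]$ and $[N]$. Let $d\equiv Q_1+Q_2\pmod N$, and let $X_x$ be the broadcast for the demands $d_k\equiv k+x$. ∎

## III. Main Results

We first record the order of the optimal load. The argument is of the cut-set type used in [1] and [2], and it does not need unit access.

**Lemma 2.** If $\mu=M/N$ satisfies $1/D\le\mu\le1/3$, then every $(N,D,M,R)$ retrieval system has $R\ge\frac12\lfloor 1/(3\mu)\rfloor$.

*Proof.* Draw $x$ from the law of $Q_2$. Given $x$, draw $a$ independent pairs $(q_i,d_i)$ from the conditional law of $(Q_1,d)$. Each $d_i$ is uniform given $(q_1,\dots,q_a)$.

Write $\mathbf Z=(Z_{q_1},\dots,Z_{q_a})$ and $\iota_n=F-H(W_n\mid\mathbf Z,W_{[n-1]})$. Then $\iota_n\ge0$ and $\sum_n\iota_n\le\sum_iH(Z_{q_i})$. Decodability gives
$$S_x\ge H(W_{\{d_1,\dots,d_a\}}\mid\mathbf Z)\ge F\,|\{d_1,\dots,d_a\}|-\sum_i\iota_{d_i}.$$
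Averaging yields $R\ge a-a^2/(2D)-a^2\mu\ge a-\frac32a^2\mu$. Take $a=\lfloor1/(3\mu)\rfloor$. ∎

### A. A converse bound on the subpacketization

Our main result is proved in Appendix A.

**Theorem 1.** Consider a unit-access $(N,D,M,R)$ retrieval system with $c=MR/N\ge1$. If a positive integer $J$ satisfies
$$(2^{18}c)^{2J}\le R\qquad\text{and}\qquad 64J^2R\le D, \tag{2}$$
then
$$F\ \ge\ \frac{(8R)^{J/4-1}}{N}.$$

**Corollary 1.** Fix $0<\alpha<1$. Let $N$ be sufficiently large, $M=N^\alpha$ and $1\le c\le N^{\alpha/2}$. Consider any of the following problems:

- (a) coded caching with private demands and caches, with $K\ge2$;
- (b) two-server UDIQ PIR with download costs $(M,R)$;
- (c) non-private coded caching with $K\ge N$.

Every unit-access scheme with $R\le cN/M$ satisfies
$$\log_NF\ \ge\ \frac{(1-\alpha)^2\log N}{8(20+\log c)}-3. \tag{3}$$

*Proof.* By Lemma 1, each case yields a unit-access $(N,N,2M,2cN^{1-\alpha})$ retrieval system. Apply Theorem 1 with $4c$ in place of $c$ and
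$$J=\left\lfloor\frac{(1-\alpha)\log N}{2(20+\log c)}\right\rfloor .$$
If $J<4$, the right side of (3) is negative. Otherwise (2) holds for large $N$, and $\log_NF\ge(1-\alpha)(J/4-1)-1$, which implies (3). ∎

**Remark 2 (More files than users).** Let $M/N=K^{-a}$ for a fixed $0<a<1$, and let $K\le N\le K^{O(1)}$. Theorem 1 with $D=K$ shows that a non-private unit-access scheme with load $O(N/M)$ has $F\ge K^{\Omega(\log K)}$. For PDAs this holds with no restriction on $N$, because a PDA can always be run with $N=K$.

**Remark 3 (Idea of the proof).** Pick a broadcast packet at random, and reveal the users who read it one at a time. If there are few packets, the next reader soon becomes predictable, because each wrong guess eliminates most of the candidate packets.

A small load makes such a prediction impossible. The packets read by $j$ given users carry little information, since that information is essentially common to $j$ caches. A further user must gain new information from most packets that it reads, so it can read only a few of these. Their remaining readers must therefore be spread over many users.

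**Remark 4 (The role of unit access).** With one-bit files and $d\equiv Q_1+Q_2\pmod N$, a retrieval system is a simultaneous-message protocol for the Sum-Index problem. Theorem 1 without the access assumption would give a lower bound of $N^{1/2+\Omega(1)}$ for all such protocols. Improving the known bound of $\Omega(\sqrt N)$ for unrestricted protocols is a long-standing problem; see [14].

### B. A construction with quasi-polynomial subpacketization

The next theorem, proved in Appendix B, shows that the converse has the right form. It uses nearly orthogonal directions and convexity in a lattice. Both ideas come from constructions of Ruzsa–Szemerédi graphs [15]–[17], which were introduced to coded caching in [6].

**Theorem 2.** There are absolute constants $c_0\ge2$ and $C$ with the following property. Let $c_0\le c\le K$ and $1/K\le\mu\le1$, and put $L=\log K/\log c$. For every $N$ there is a non-private $K$-user scheme with uncoded placement and clique-covering delivery such that
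$$M/N\le\mu,\qquad R\le c/\mu,\qquad F\le K^{CL^2\log(2L)} .$$

**Corollary 2.** In the setting of Corollary 1, let $c\ge c_0$ and $L=\log N/\log c$. Take $2\le K\le N$ in (a) and $K=N$ in (c). The least subpacketization $F^\star$ of a unit-access scheme with $R\le cN/M$ satisfies
$$\Omega(L)-3\ \le\ \log_NF^\star\ \le\ O(L^2\log 2L),$$
where the constants depend only on $\alpha$. For constant $c$ this load is order optimal among all schemes, and
$$N^{\Omega(\log N)}\le F^\star\le N^{O(\log^2N\log\log N)} .$$

*Proof.* The lower bound is (3), and order optimality follows from Lemmas 1 and 2. The upper bound in (c) is Theorem 2.

For (b), apply the second reduction of Lemma 1 to the $N$-user scheme. The variables $Q_1,Q_2,d$ are then pairwise independent.

For (a), we use virtual users as in [10] and [1, Theorem 3]. Apply Theorem 2 to the $NK\le N^2$ users $(k,i)\in[K]\times\mathbb Z_N$. The $\mathscr M_k$ are independent and uniform on $\mathbb Z_N$, and user $k$ stores the cache of $(k,\mathscr M_k)$. The header lists $\Theta_k=d_k-\mathscr M_k$, and virtual user $(k,i)$ requests file $i+\Theta_k$. User $k$ therefore decodes $W_{d_k}$ with unit access.

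Given $(d_k,\mathscr M_k)$, the other header entries are independent of $\mathbf d$, and they are also independent of $\mathscr M_{[K]}$. The packets depend only on the header and the library, so (1) holds. ∎

**Example 1 ($K=2$, $M=\sqrt N$).** The three schemes in the table all have unit access. The last row is the converse.

| Scheme | Privacy | Load | $\log F$ |
|---|---|---|---|
| Private keys [11] | demands | $2$ | $0$ |
| PIR-based scheme [1] | demands and caches | $O(\sqrt N)$ | $\Theta(\sqrt N\log N)$ |
| Corollary 2 | demands and caches | $O(\sqrt N)$ | $O(\log^3N\log\log N)$ |
| Any unit-access scheme | demands and caches | $O(\sqrt N)$ | $\Omega(\log^2N)$ |

### C. The exact exponent for PDAs with bounded gain

For PDAs, the idea in Remark 3 gives an explicit inequality, proved in Appendix C.

**Theorem 3.** Consider a PDA with $K$ users, cache ratio $\mu$, load $R$ and $F$ rows. Let $j,g,t$ be integers with $1\le j<g\le t+1$, and suppose that
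$$\theta=1-\mu-\frac{K\mu}{t}-\frac{(g-1)R}{K}>0 .$$
Then
$$F\ \ge\ \frac{(\theta K)^j}{(t)_j}\prod_{i=1}^{j-1}\frac{(g-1)_i}{(t)_i}. \tag{4}$$

**Corollary 3.** Fix an integer $j\ge1$ and reals $\tau\ge j$ and $\gamma\in(j,j+1]$. As $K\to\infty$, the least subpacketization of a PDA with $\mu\le\tau/K$ and $R\le K/\gamma$ is $\Theta(K^j)$.

*Proof.* Take $g=j+1$ and a constant $t\ge j$ with $\tau/t<1-j/\gamma$. Then $\theta$ is bounded away from zero for large $K$, and (4) gives $F=\Omega(K^j)$. The MAN array with $\mu=j/K$ has $R=(K-j)/(j+1)$ and $F=\binom Kj$. ∎

In this regime, multiplying the cache size by a constant does not lower the exponent of the MAN subpacketization.

## IV. Conclusion

At polynomially small cache ratios, unit-access schemes with order-optimal load need superpolynomial subpacketization in the settings of Corollary 1. Quasi-polynomial subpacketization suffices for up to $N$ users. With private demands and caches, the lower bound already applies to two users. Within the unit-access class, this determines the type of growth in the subpacketization problem raised in [1].

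Three questions remain open. The first is the gap between $\log^2N$ and $\log^3N\log\log N$ for $\log F^\star$. The second is whether the converse extends to decoders that read more, even $2F$ packets. The third is the case of a constant cache ratio, where Theorem 1 gives nothing.

## Appendix A: Proof of Theorem 1

Put
$$\mu=\frac MN=\frac cR,\qquad \rho=\frac1{8R},\qquad \lambda=2^{14}\mu,\qquad B=\frac{2\lambda}{\rho}=2^{18}c .$$
By (2) we have $B^2\le R$, so $\lambda\le1$ and $\mu\le1/4$.

In this appendix, entropies are taken over the library only, with all indices fixed. Averages over indices are written as expectations. Since the files are independent,
$$\sum_{n\in[N]} I(W_n;Z_q)\le H(Z_q). \tag{5}$$

### A. Groups of readers

Let $m=\lceil N/8\rceil$. Consider values $x_1,\dots,x_m$ of $Q_2$, which we call columns.

A *reader* is a tuple $v=(q,d_1,\dots,d_m,u)$ drawn from the following law $P$. The entry $q$ has the law of $Q_1$. Given $q$, the *labels* $d_i$ are independent, and $d_i$ has the law of $d$ given $(Q_1,Q_2)=(q,x_i)$. The entry $u$ is independent and uniform on $[0,1]$; it serves only to make $P$ atomless. By items 1 and 3 of Definition 2,
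$$P(d_i=n)\le1/D\qquad\text{for all }i,n. \tag{6}$$

Column $i$ is *clean* for $v$ if $d_i$ differs from all other labels of $v$. We say that $v$ *reads* the packet $(i,s)$, meaning the $s$-th packet of $X_{x_i}$, if column $i$ is clean for $v$ and $s\in\mathcal A(q,x_i,d_i)$. Packets are distinguished by their positions $(i,s)$.

For each packet, cut its set of readers into disjoint *groups* of measure exactly $\rho$, and discard a remainder of measure less than $\rho$. For a group $\sigma$, let $Y_\sigma$ be its packet and let $d_\sigma(v)$ be the label of $v$ in that packet's column. Distinct groups that contain the same reader have distinct packets. Let $A$ be the total number of groups.

**Lemma 3.** The columns can be chosen so that
$$NF/16\ \le\ A\rho\ \le\ NF. \tag{7}$$

*Proof.* A reader reads at most $mF\le NF$ packets, which gives the upper bound.

For the lower bound, draw the $x_i$ independently from the law of $Q_2$. Given $q$, the labels are then independent and uniform on $[N]$. A column is therefore clean with probability at least $1-(m-1)/N\ge7/8$. Decodability gives
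$$|\mathcal A(q,x_i,d_i)|\ge H(W_{d_i}\mid Z_q)=F-I(W_{d_i};Z_q),$$
and the last term has mean at most $\mu F$ by (5). The discarded remainders have expected total measure at most $\rho\cdot mRF=mF/8$. Hence
$$\mathbb E[A\rho]\ge mF\left(\tfrac78-\mu-\tfrac18\right)\ge mF/2\ge NF/16 .\qquad∎$$

Fix such columns from now on.

### B. Packets shared by several readers have small entropy

Fix a set $\mathcal I\subseteq[N]$. For a tuple of readers $\mathbf v=(v_1,\dots,v_j)$, let $\mathcal B(\mathbf v)$ be the set of groups $\sigma$ with $v_h\in\sigma$ and $d_\sigma(v_h)\in\mathcal I$ for all $h\in[j]$. Define
$$V_{\mathbf v}=(Y_\sigma:\sigma\in\mathcal B(\mathbf v)).$$

**Lemma 4.** There is a function $U$ of the library with $H(U\mid W_{\mathcal I})\le2MF/\lambda$ such that, for all $j\ge0$,
$$\mathbb E_{\mathbf v\sim P^j}\,H(V_{\mathbf v}\mid W_{\mathcal I},U)\le\lambda^jNF. \tag{8}$$

*Proof.* Let $\mathbf Y$ be the packets that a reader $v$ reads in a clean column $i$. There are at most $F$ of them, and together with $Z_q$ they determine $W_{d_i}$. Thus
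$$H(\mathbf Y\mid Z_q,W_{d_i})=H(\mathbf Y\mid Z_q)-H(W_{d_i}\mid Z_q)\le I(W_{d_i};Z_q).$$
Sum this over the clean columns with labels in $\mathcal I$. These labels are distinct, so (5) gives, for a single reader $v$,
$$H(V_v\mid W_{\mathcal I})\le H(Z_q)+H(V_v\mid Z_q,W_{\mathcal I})\le2H(Z_q). \tag{9}$$

Choose a function $U$ of the library that maximizes
$$\mathbb E_v\,I(V_v;U\mid W_{\mathcal I})-\lambda H(U\mid W_{\mathcal I}).$$
A maximizer exists because the finite set of libraries has finitely many partitions. This is the standard device of conditioning on a densest part, familiar from Harder–Narasimhan filtrations and from strong data processing inequalities [18].

A constant $U$ has value zero, so (9) gives $\lambda H(U\mid W_{\mathcal I})\le2MF$. Comparing $U$ with $(U,V)$ shows that every function $V$ of the library satisfies
$$\mathbb E_v\,I(V_v;V\mid W_{\mathcal I},U)\le\lambda H(V\mid W_{\mathcal I},U). \tag{10}$$

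The variable $V_{(\mathbf v,v)}$ is a function of $V_{\mathbf v}$, and it is also a function of $V_v$. Its entropy given $(W_{\mathcal I},U)$ is therefore at most $I(V_v;V_{\mathbf v}\mid W_{\mathcal I},U)$. By (10), appending an independent reader multiplies the mean entropy by at most $\lambda$. For $j=0$ the entropy is at most $NF$, and (8) follows by induction. ∎

### C. Most packets are informative to their readers

Keep $\mathcal I$ and $U$ as above. For a reader $v$, list in a fixed order all packets that it reads in columns with labels outside $\mathcal I$. Call a listed packet *heavy* for $v$ if its entropy, given $(W_{\mathcal I},U)$ and the earlier listed packets, is at least $1/2$. Call it *light* otherwise.

**Lemma 5.**

1. For every reader $v$ and every function $V$ of the library, at most $2H(V\mid W_{\mathcal I},U)$ heavy packets of $v$ are functions of $V$.
2. The mean number of light packets of $v\sim P$ is at most $6MF/\lambda$.

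*Proof.* By the chain rule, any $a$ heavy packets have joint entropy at least $a/2$ given $(W_{\mathcal I},U)$. This proves part 1.

Suppose that $v$ has $k$ clean columns with labels outside $\mathcal I$. Its list has at most $kF$ packets. Together with $Z_q$, they determine $k$ distinct files outside $\mathcal I$. Their joint entropy given $(W_{\mathcal I},U)$ is therefore at least
$$kF-H(Z_q)-H(U\mid W_{\mathcal I}).$$
Each term of the chain rule is at most $1$, so there are at most $2H(Z_q)+2H(U\mid W_{\mathcal I})$ light packets. The mean of this quantity is at most $2MF+4MF/\lambda\le6MF/\lambda$. ∎

### D. The next reader cannot be predicted

Choose a group $\sigma$ uniformly. Given $\sigma$, draw readers $v_1,v_2,\dots$ independently from $P$ conditioned on $\sigma$.

**Lemma 6.** Let $0\le j<J$. Suppose that each tuple $\mathbf v$ of $j$ readers is assigned, measurably, a set $\mathcal C(\mathbf v)$ of readers with $P(\mathcal C(\mathbf v))\le\sqrt\rho$. Then
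$$\Pr\big(v_{j+1}\in\mathcal C(v_1,\dots,v_j)\big)\le1/2 .$$

*Proof.* Write $\mathbf v=(v_1,\dots,v_j)$ and $v=v_{j+1}$. Let $\nu_\sigma$ be the law of the label $d_\sigma(v)$ given $\sigma$. By (6) and (2),
$$\nu_\sigma(n)\le\frac1{\rho D}\le\frac1{8J^2}\qquad\text{for all }n. \tag{11}$$
The labels of $v_1,\dots,v_{j+1}$ are therefore distinct, except with probability at most $\binom{j+1}2/(8J^2)\le1/16$.

Draw $\mathcal I$ uniformly among the subsets of $[N]$, independently of everything else. For each $\mathcal I$, use the corresponding $U$ and the corresponding notions of heavy and light. Let $\mathcal E$ be the event that the labels of $v_1,\dots,v_j$ lie in $\mathcal I$ and the label of $v$ does not. When the labels are distinct, $\mathcal E$ has conditional probability $2^{-j-1}$. On $\mathcal E$, the packet $Y_\sigma$ is either heavy or light for $v$. Hence
$$\Pr(v\in\mathcal C(\mathbf v))\le\tfrac1{16}+p_{\rm light}+p_{\rm heavy}, \tag{12}$$
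where
$$p_{\rm light}=2^{j+1}\Pr(\mathcal E,\ Y_\sigma\text{ is light for }v),$$
$$p_{\rm heavy}=2^{j+1}\Pr(\mathcal E,\ v\in\mathcal C(\mathbf v),\ Y_\sigma\text{ is heavy for }v).$$

*The light term.* For each fixed $\mathcal I$, part 2 of Lemma 5 and (7) give
$$\Pr(Y_\sigma\text{ is light for }v)\le\frac{6MF}{\lambda A\rho}\le\frac{96\mu}{\lambda}<\frac1{144}.$$
For fixed $\sigma$ we have $2\nu_\sigma(\mathcal I)=1+\sum_n\epsilon_n\nu_\sigma(n)$, where the $\epsilon_n$ are independent uniform signs. Using $1+y\le e^y$, $\cosh y\le e^{y^2/2}$ and (11),
$$\mathbb E\,(2\nu_\sigma(\mathcal I))^{2j}\le\exp\Big(2j^2\sum_n\nu_\sigma(n)^2\Big)\le e^{1/4}.$$
Given $(\sigma,v,\mathcal I)$, the labels of $v_1,\dots,v_j$ all lie in $\mathcal I$ with probability $\nu_\sigma(\mathcal I)^j$. By the Cauchy–Schwarz inequality,
$$p_{\rm light}\le2\,\mathbb E\big[(2\nu_\sigma(\mathcal I))^j\,\mathbf 1\{Y_\sigma\text{ is light for }v\}\big]\le\frac{2e^{1/8}}{12}<\frac14 .$$

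*The heavy term.* Fix $\mathcal I$. With respect to counting measure times $P^{j+1}$, the triple $(\sigma,\mathbf v,v)$ has density $1/(A\rho^{j+1})$ when all the readers lie in $\sigma$, and zero otherwise.

Fix $(\mathbf v,v)$ as well. A group that contributes to $p_{\rm heavy}$ belongs to $\mathcal B(\mathbf v)$, so its packet is a function of $V_{\mathbf v}$. The contributing groups contain $v$, so they give distinct heavy packets of $v$. By part 1 of Lemma 5, there are at most $2H(V_{\mathbf v}\mid W_{\mathcal I},U)$ of them.

This count does not depend on $v$. Integrate over $v\in\mathcal C(\mathbf v)$, then over $\mathbf v$ using (8), and then average over $\mathcal I$. With (7) and (2), we obtain
$$p_{\rm heavy}\le\frac{2^{j+1}\sqrt\rho\cdot2\lambda^jNF}{A\rho^{j+1}}\le64\sqrt\rho\,B^j\le\frac{64B^{J-1}}{\sqrt R}\le\frac{64}B<\frac18 .$$

The right side of (12) is thus less than $1/2$. ∎

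### E. Counting the groups

We finish with the halving argument from online prediction [19]. Let $a(\mathbf v)$ be the number of groups that contain all entries of $\mathbf v$. For the empty tuple, $a=A$. When $a(\mathbf v)>0$, put
$$\mathcal C(\mathbf v)=\{v:\ a(\mathbf v,v)\ge\sqrt\rho\,a(\mathbf v)\},$$
and let $\mathcal C(\mathbf v)$ be empty otherwise. Each group has measure $\rho$, so $\int a(\mathbf v,v)\,dP(v)=\rho\,a(\mathbf v)$. Markov's inequality gives $P(\mathcal C(\mathbf v))\le\sqrt\rho$.

By Lemma 6, the expected number of indices $j\in\{0,\dots,J-1\}$ with $v_{j+1}\notin\mathcal C(v_1,\dots,v_j)$ is at least $J/2$. Take an outcome with at least $J/2$ such indices.

Along this outcome $a$ never increases, and at each such index it is multiplied by less than $\sqrt\rho$. At the end it is still at least $1$, since $\sigma$ contains all the readers. Therefore $A\rho^{J/4}\ge1$, and (7) gives
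$$NF\ge A\rho\ge\rho^{1-J/4}=(8R)^{J/4-1}.\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $s\in[1,\ln K]$ be real and let $\ell\ge4$ be an integer; both are chosen at the end. Put
$$m=\lceil16\ell^2\ln K\rceil,\qquad r=\sqrt{\ell m/s},\qquad b=\lceil m/s\rceil,\qquad \Lambda=\frac{1}{b\sqrt m}\,\mathbb Z^m .$$
All implied constants below are absolute.

Choose unit vectors $e_1,\dots,e_K\in\{\pm m^{-1/2}\}^m\subseteq\Lambda$ with $|\langle e_k,e_{k'}\rangle|\le1/(2\ell)$ for $k\ne k'$. Such vectors exist: by Hoeffding's inequality, a random pair violates the condition with probability at most $2e^{-m/(8\ell^2)}\le2K^{-2}$, and there are fewer than $K^2/2$ pairs.

*Placement.* Index the packets of each file by the points $w\in\Lambda$ with $\|w\|\le r$. User $k$ stores packet $w$ of every file if $|\langle w,e_k\rangle|\ge\ell-1$.

*Delivery.* Suppose that user $k$ does not store packet $w$. Let
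$$i=\lfloor\langle w,e_k\rangle\rfloor\in\{-\ell+1,\dots,\ell-2\},\qquad y=w+(\ell-i)e_k\in\Lambda,$$
and mark the pair $(w,k)$ with $(i,y)$. Note that $\ell\le\langle y,e_k\rangle<\ell+1$. For each mark, the server sends the sum of the packets $W_{d_k,w}$ over all pairs $(w,k)$ with that mark. Here $\mathbb A$ is given any abelian group structure.

For a given user, the mark determines $w$. If $(w,k)$ and $(w',k')$ have the same mark and $k'\ne k$, then
$$\langle w',e_k\rangle=\langle y,e_k\rangle-(\ell-i)\langle e_{k'},e_k\rangle\ge\ell-1 .$$
So user $k$ stores every other term of the sum and recovers $W_{d_k,w}$.

*Counting lattice points.* The fundamental cubes of $\Lambda$ have diameter $1/b\le s/m\le1/256$. Changing a radius of at least $r$ by $1/b$ changes the volume of the ball by a factor $e^{O(s)}$. Hence, within a factor $e^{O(s)}$, the number of lattice points in such a ball equals its volume divided by the volume of a cube.

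The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $r\le m/s$. It follows that
$$\ln F=O\big(m\ln(m/s)\big). \tag{13}$$

*Load.* For a mark $(i,y)$, let $p=i$ if $i\ge0$, and $p=-i-1$ otherwise. Then $0\le p\le\ell-2$ and $|\langle w,e_k\rangle|\ge p$, so
$$\|y\|^2\le r^2+(\ell+1)^2-p^2 .$$
Each $p$ arises from two values of $i$. Writing $G_\ell=\sqrt\ell\,e^{s\ell/2}$, we get
$$R\le e^{O(s)}\sum_{p=0}^{\ell-2}\Big(1+\frac{(\ell+1)^2-p^2}{r^2}\Big)^{m/2}\le e^{O(s)}e^{s\ell/2}\sum_{p\ge0}e^{-p^2/(2\ell)}\le e^{O(s)}G_\ell .$$

*Memory.* The cubes centered at the points stored by user $k$ lie in the ball of radius $r'=r+1/b$. They also lie in the region $|\xi|\ge\ell-2$, where $\xi$ is the coordinate along $e_k$.

The ratio of the volumes of the unit balls in dimensions $m-1$ and $m$ is at most $\sqrt m$. For a uniform point of the ball of radius $r'$, the density of $\xi$ is therefore at most
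$$\frac{\sqrt m}{r}\Big(1-\frac{\xi^2}{r'^2}\Big)^{(m-1)/2}\le\sqrt{s/\ell}\;e^{-\kappa\xi^2/2},\qquad \kappa=\frac{m-1}{r'^2}.$$
Since $r'\le r(1+s/m)$ and $3s/m\le1/\ell$, we have $\kappa\ge(s/\ell)(1-1/\ell)$. Thus $\kappa(\ell-2)\ge3/8$ and $\kappa(\ell-2)^2\ge s(\ell-5)$. The bound $\int_a^\infty e^{-\kappa\xi^2/2}d\xi\le e^{-\kappa a^2/2}/(\kappa a)$ now gives
$$M/N\le e^{O(s)}/G_\ell .$$

*Choice of parameters.* Let $C_1\ge1$ be an absolute constant such that $R\le e^{C_1s}G_\ell$ and $M/N\le e^{C_1s}/G_\ell$. Put $C_2=2C_1+3$, $c_0=e^{C_2}$ and $s=(\ln c)/C_2$. Then $1\le s\le\ln K$.

Take the least $\ell\ge4$ with $G_\ell\ge e^{C_1s}/\mu$, so that $M/N\le\mu$. Since $G_4\le e^{3s}$ and $G_\ell\le e^sG_{\ell-1}$ for $\ell\ge5$, we have $G_\ell\le e^{(C_1+3)s}/\mu$. Therefore $R\le e^{C_2s}/\mu=c/\mu$.

Finally, $\ell=O(1+s^{-1}\ln(1/\mu))=O(L)$. Hence $m=O(L^2\ln K)$ and $m/s=O(L^3)$, and (13) gives the bound on $F$. ∎

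## Appendix C: Proof of Theorem 3

Delete the rows with more than $t$ stars. There are at most $K\mu F/t$ such rows. Split the remaining occurrences of each integer into groups of size $g$, discarding at most $g-1$ occurrences per integer. The number $E$ of entries that lie in groups satisfies
$$E\ge KF(1-\mu)-K\cdot\frac{K\mu F}{t}-(g-1)RF=\theta KF .$$

Choose a group uniformly, and order its entries uniformly as $(f_1,k_1),\dots,(f_g,k_g)$. In this appendix, entropies refer to this experiment and are in bits.

Let $0\le i<g$. The entry $(f_{i+1},k_{i+1})$ is uniform over the $E$ entries. Given this entry, $(k_1,\dots,k_i)$ is uniform over $(g-1)_i$ sequences. Hence
$$H(f_{i+1},k_1,\dots,k_{i+1})=\log\big(E\,(g-1)_i\big). \tag{14}$$
By the PDA property, $k_1,\dots,k_i$ are distinct star positions in row $f_{i+1}$. Hence
$$H(f_{i+1},k_1,\dots,k_i)\le\log\big(F\,(t)_i\big). \tag{15}$$

Subtracting (15) from (14), and removing $f_{i+1}$ from the conditioning, gives
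$$H(k_{i+1}\mid k_1,\dots,k_i)\ge\log\frac{\theta K\,(g-1)_i}{(t)_i}.$$
Sum this over $i=0,\dots,j-1$. The left side becomes $H(k_1,\dots,k_j)$, which is at most $\log(F\,(t)_j)$ by (15) with $i=j$. This is (4). ∎
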